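# Covering Numbers Govern the Loss in Multi-Task Private Semantic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—An encoder observes $N$ independent pairs of useful and private data and discloses one message, which must serve many weighted tasks. Each task is a subset of the useful data. Under perfect privacy, a single task can receive its conditional entropy given the private data, less $O(\log N)$ bits. We ask how much is lost when all tasks share the message. Suppose that the laws of the pairs come from a fixed finite set. We prove that, for every family of tasks and all weights, the optimal loss is within a factor $O(\log^2N)$, in each direction, of an explicit covering functional of the metric that the tasks induce on the components. The result extends to the Lagrangian form of the problem with positive leakage, where one logarithm also depends on the weights and the multiplier. It follows that parallel single-task designs can lose polynomially more than necessary, and that $L$ tasks can force a loss exponential in $L$. We also show that no estimate based only on this metric and the component weights can avoid a power of $\log N$.

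## I. Introduction

A semantic encoder often has to serve several goals with the same message, while hiding private attributes that are correlated with its source. For one goal, the best possible utility is well understood. For several overlapping goals, a mechanism tuned to one of them may be poor for the others, and the cost of this conflict has remained unclear.

In [3], single-task mechanisms with perfect privacy are built from the Functional Representation Lemma. In [4], positive leakage is allowed. The Strong Functional Representation Lemma (SFRL) [5] shows that the utility $H(X|S)$ can be approached within $\log(I(S;X)+1)+4$ bits at zero leakage, and the best additive constant is the subject of [6]. In [7], the logarithmic term is shown to behave differently for singular and non-singular channels. In [8], the sources with no loss at all are characterized.

In [9], the source has independent components, tasks are subsets of them, and each private component is a function of the useful one. A parallel mechanism, which treats every component separately, is then optimal. In [2] and [1], Zamani and coauthors allow arbitrary correlation within each pair and derive bounds that split into single-task problems. To our knowledge these are the best available bounds for that model. Under perfect privacy and unit total weight, they leave the loss anywhere between zero and a quantity of order $N$.

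This paper determines the loss in the model of [1] up to logarithmic factors, for every family of tasks. The constants depend only on two non-degeneracy parameters of the component laws. We define the distance between two components as the total weight of the tasks that contain exactly one of them. The loss is then controlled by the cheapest way of covering the components at each scale.

For achievability, we hash the source along a hierarchical clustering, so that a task pays only for the edges of the hierarchy that it cuts. For the converse, we regard the loss of a mechanism as a submodular complexity measure and apply a theorem of Razborov [10] from circuit complexity. It shows that a mechanism which serves the given tasks must also serve random unions of clusters, and these have an unavoidable cost.

## II. System Model and Problem Formulation

Let $(S_i,X_i)$, $i\in[N]$, be independent pairs on finite alphabets, not necessarily identically distributed. The vector $S$ is private and $X$ is useful. We write $X_A=(X_i)_{i\in A}$, and logarithms are binary. The tasks are sets $A_1,\dots,A_L\subseteq[N]$ with weights $\lambda_j\ge0$. A mechanism is a kernel $P_{U|SX}$ with finite output alphabet. The problem of [1, Eq. (2)] is

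$$h_\epsilon=\sup_{P_{U|SX}:\ I(U;S)\le\epsilon}\ \sum_{j=1}^L\lambda_jI(U;X_{A_j}).\tag{1}$$

**Remark 1.** In [1], $U$ is written as a semantic $f(X)$ plus a freely designed noise. Taking the noise to be $U-f(X)$ shows that this is no restriction.

**The loss:** By time sharing, $h_\epsilon$ is concave in $\epsilon$. Hence $h_\epsilon=\inf_{\theta\in[0,\infty]}\{J_\theta+\theta\epsilon\}$, where

$$J_\theta=\sup_UJ_\theta(U),\qquad J_\theta(U)=\sum_j\lambda_jI(U;X_{A_j})-\theta I(U;S).\tag{2}$$

We use $\infty\cdot0=0$, so that $J_\infty=h_0$. Let $\mu_i=\sum_{j:\,i\in A_j}\lambda_j$, $H_i=H(X_i|S_i)$ and $I_i=I(S_i;X_i)$. Define

$$\bar J_\theta=\sum_i\big(\mu_iH_i+(\mu_i-\theta)^+I_i\big),\qquad G_\theta=\bar J_\theta-J_\theta .\tag{3}$$

We call $G_\theta$ the *loss*. It is nonnegative by Lemma 1 below. In particular,

$$G_\infty=\sum_j\lambda_jH(X_{A_j}|S)-h_0 .$$

We repeatedly use the following identity [1, Eq. (3)], valid for any $W$ and $B\subseteq[N]$:

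$$H(X_B|S_B)-I(W;X_B)+I(W;S_B)=H(X_B|W,S_B)+I(W;S_B|X_B).\tag{4}$$

**Source parameters:** Fix $b\ge1$ such that, for every $i$, almost surely

$$\jmath_i:=-\log P_{X_i|S_i}(X_i|S_i)\le b .\tag{5}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $b$. Let

$$V_i=\mathbb E\,\mathrm{Var}(\jmath_i|X_i),\qquad V_B=\sum_{i\in B}V_i,\qquad\sigma_B=\sqrt{1+V_B},$$

$$\Lambda_B(W)=I(W;S_B)+H(X_B|W,S_B)+I(W;S_B|X_B).\tag{6}$$

Put $\psi_i=\min_W\Lambda_{\{i\}}(W)$. The minimum exists by the usual cardinality bound. Let $\psi$ be the smallest positive number among $1,\psi_1,\dots,\psi_N$. If the laws of the pairs come from a fixed finite set, then $b$ and $1/\psi$ are bounded.

**Remark 2.** We have $V_i=0$ exactly when $P_{X_i|S_i}$ is singular, and $\psi_i=0$ exactly when it is perfectly representable in the sense of [8]. The second property implies the first, but not conversely [8, Lemma 2 and Example 1].

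**Task geometry:** Define the pseudometric

$$d(i,i')=\sum_j\lambda_j\,\big|1_{A_j}(i)-1_{A_j}(i')\big| .\tag{7}$$

Let $\rho_i=\min\{\mu_i,\theta-\mu_i\}$, so that $|\rho_i-\rho_{i'}|\le d(i,i')$. Let

$$D_r=\{i:\psi_i>0,\ \rho_i\ge r\},\qquad D=\bigcup_{r>0}D_r,\qquad \mu_B=\max_{i\in B}\mu_i .$$

The *covering functional* is

$$\Gamma_\theta=\sup_{r>0}\Gamma_\theta(r),\qquad\Gamma_\theta(r)=\min_{\mathcal P}\sum_{B\in\mathcal P}\min\{\mu_B,\ r\sigma_B\},\tag{8}$$

where $\mathcal P$ ranges over the partitions of $D_r$ into sets of diameter at most $r$. For singular sources, $\Gamma_\theta(r)$ is simply $r$ times the number of such sets needed to cover $D_r$.

## III. Main Results

**Arbitrary tasks:** If $D\neq\emptyset$, let

$$\bar\mu=\max_{i\in D}\mu_i,\qquad\bar\rho=\max_{i\in D}\rho_i,\qquad \ell=\log(2N\bar\mu/\bar\rho).$$

We have $\ell=\log(2N)$ whenever $\theta\ge2\bar\mu$, and in particular under perfect privacy.

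**Theorem 1.** *Assume (5), and let the tasks, the weights and $\theta\in[0,\infty]$ be arbitrary. If $D=\emptyset$, then $G_\theta=\Gamma_\theta=0$. Otherwise,*

$$\frac{c\,\psi}{\log^2(2N)}\,\Gamma_\theta\ \le\ G_\theta\ \le\ C\,\ell\,\log(2N)\,\Gamma_\theta .\tag{9}$$

**Proof:** Appendix A proves the lower bound. Appendix B proves the upper bound and treats $D=\emptyset$. ∎

The factors in (9) do not depend on the number of tasks. Substituting (9) in $h_\epsilon=\inf_\theta\{\bar J_\theta-G_\theta+\theta\epsilon\}$ bounds the whole trade-off from both sides.

**Remark 3.** The two terms in (8) correspond to two ways of treating a cluster $B$. The encoder can hold back a margin of about $\sigma_B$ bits. This hurts the tasks that separate $B$ from its neighbours, whose weight is about $r$. Alternatively, it can adapt the length of its output to the realization. This costs only a logarithmic number of bits, but every task containing $B$ pays it.

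**Parallel designs:** A mechanism is *parallel* if $P_{U|SX}=\prod_iP_{U_i|S_iX_i}$. Below, $\tilde\Theta$ hides a factor $O(\log^2(2N))$ in each direction.

**Corollary 1.** *Let the laws of the pairs come from a fixed finite set. Then*

$$h_0=\sum_j\lambda_jH(X_{A_j}|S)-\tilde\Theta(\Gamma_\infty),$$

*while the best perfectly private parallel mechanism has loss $\Theta(\sum_{i\in D}\mu_i)$. Thus parallel designs attain the optimal loss up to polylogarithmic factors if and only if $\Gamma_\infty\ge\sum_{i\in D}\mu_i/\mathrm{polylog}(N)$.*

**Proof:** The first claim is Theorem 1. The best parallel loss is $\sum_i\mu_i\Psi_i$, where $\Psi_i=H_i-\sup_{I(W;S_i)=0}I(W;X_i)$. By (4) and (5), $\psi_i\le\Psi_i\le b$, and $\Psi_i=0$ if $\psi_i=0$. ∎

**Logarithmic factors:** The next result shows that the metric does not determine the loss up to a constant factor.

**Theorem 2.** *Let the $X_i$ be uniform bits, and let $S_i$ be $X_i$ erased with probability $1/2$. For $N=2^n$ with $n\ge3$ odd, there are two weighted task families with the same $\mu$ and $d$, such that $G_\infty=\Omega(N)$ for one and $G_\infty=O(N/\sqrt{\log N})$ for the other.*

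**Proof:** See Appendix C. ∎

Consequently, upper and lower bounds that see the tasks only through $(\mu,d)$ must differ by a factor $\Omega(\sqrt{\log N})$ on some instances. For a fixed law and perfect privacy, the bounds in (9) differ by $O(\log^4N)$. We do not know the best exponent, and we make no claim about the running time of our mechanisms.

### Comparison

At $\epsilon=0$, the upper bound of [1, Theorem 3] is at least $\bar J_\infty$, so it never certifies a positive loss. The lower bounds of [1, Theorem 4] come from parallel mechanisms. In both scenarios below, the pairs have a common fixed law with $\psi_1>0$, and $\theta=\infty$.

**Scenario 1 (threshold tasks):** Index the components by $[n]^k$, with $k$ fixed and $N=n^k$. Take the $kn$ tasks $\{i:i_a\le t\}$, $a\in[k]$, $t\in[n]$, each of weight $1/(kn)$. Then $d(i,i')=\|i-i'\|_1/(kn)$. All $\mu_i$ are at most $1$, and at least half of them are at least $1/2$.

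Put $q=(1+rn)^k$. For $r\le1$, a set of diameter $r$ has $O(q)$ points, and $O(N/q)$ such sets cover the grid. Hence $\Gamma_\infty(r)=O\big((N/q)\min\{1,r\sqrt{1+qV_1}\}\big)$, with a matching lower bound for $r\le1/2$. Maximizing over $r$ gives the following losses.

| | Optimal, $V_1=0$ | Optimal, $V_1>0$ | Best parallel |
|---|---|---|---|
| $k=1$ | $\tilde\Theta(1)$ | $\tilde\Theta(N^{1/3})$ | $\Theta(N)$ |
| $k\ge2$ | $\tilde\Theta(N^{1-1/k})$ | $\tilde\Theta(N^{1-1/k})$ | $\Theta(N)$ |

**Scenario 2 (fully overlapping tasks):** Index the components by $\{0,1\}^L$, and let $A_j=\{i:i_j=1\}$ and $\lambda_j=1$. At $r=1/2$ all cells are singletons, so $\Gamma_\infty\ge(2^L-1)/2$. Theorem 1 and the constant mechanism give

$$c\psi\,2^L/L^2\le G_\infty\le bL2^{L-1}.$$

By the SFRL, each task alone can be served with loss $O(L)$. Serving them together costs exponentially more.

## Appendix A

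This appendix proves the lower bound in (9). We often use that $I(W;Z|Q)\le I(W,T;Z|Q)=I(W;Z|Q,T)$ when $T$ is independent of $Z$ given $Q$.

**Lemma 1.** *Deleting a component from the source and from all tasks does not increase $G_\theta$. In particular, $G_\theta\ge0$.*

**Proof:** Delete $i$, let $J'_\theta$ be the new objective, and write $A'=A\setminus\{i\}$ and $S'=S_{[N]\setminus\{i\}}$. For both choices of $U'$ below, $I(U;X_A)\le I(U';X_{A})$ when $i\notin A$.

If $\mu_i\le\theta$, take $U'=(U,S_i)$. For $A\ni i$,

$$I(U;X_A)\le I(U;S_i,X_A)\le I(U;S_i)+I(U';X_{A'})+H_i .$$

Also $I(U;S)=I(U;S_i)+I(U';S')$. Hence $J_\theta(U)\le J'_\theta(U')+\mu_iH_i$.

If $\mu_i>\theta$, take $U'=(U,X_i)$. For $A\ni i$, we have $I(U;X_A)=I(U;X_i)+I(U';X_{A'})$. Also

$$I(U;S)\ge I(U;X_i,S)-H_i\ge I(U;X_i)+I(U';S')-H_i .$$

Since $I(U;X_i)\le H_i+I_i$, we get $J_\theta(U)\le J'_\theta(U')+\mu_iH_i+(\mu_i-\theta)I_i$. ∎

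**Lemma 2.** *Let $\emptyset\ne B\subseteq D$. If $I(W;S_B|X_B)\le1/8$, then $\Lambda_B(W)\ge c\psi\sigma_B$.*

**Proof:** Write $\Lambda=\Lambda_B(W)$ and pick $i\in B$. Each of the three terms of $\Lambda_{\{i\}}((W,S_{B\setminus\{i\}}))$ is at most the corresponding term of $\Lambda$. Thus $\Lambda\ge\psi$, and it suffices to prove $\sigma_B\le C(1+\Lambda)$. We may assume $V_B>0$.

Let $\Delta=\sum_{i\in B}\jmath_i-\log\frac{P(W|X_B)}{P(W)}$. By Bayes' rule, almost surely

$$\Delta=\log\frac{P(W|S_B,X_B)}{P(W|X_B)}-\log\frac{P(W|S_B)}{P(W)}-\log P(X_B|W,S_B).$$

For any two laws, $\mathbb E_P|\log(P/Q)|\le D_{\rm KL}(P\|Q)+(2\log e)/e$. Therefore $\mathbb E|\Delta|\le\Lambda+3$. With $t=2(\Lambda+3)$, the event $|\Delta|\le t$ has probability at least $1/2$. By Pinsker's inequality and the hypothesis, it has probability at least $1/4$ under $Q=P_{S_BX_B}P_{W|X_B}$.

Under $Q$, conditionally on $(W,X_B)$, the $\jmath_i$ are independent, lie in $[0,b]$, and have total variance $v=\sum_{i\in B}\mathrm{Var}(\jmath_i|X_i)$. The variable $v$ has mean $V_B$ and variance at most $b^2V_B$. So $v<V_B/2$ has probability at most $4b^2/V_B$. When $v\ge V_B/2$, the Berry–Esseen theorem bounds the conditional probability of $|\Delta|\le t$ by $C(t+1)/\sqrt{V_B}$. Hence

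$$\frac14\le\frac{4b^2}{V_B}+\frac{C(t+1)}{\sqrt{V_B}},$$

which gives $\sigma_B\le C(1+\Lambda)$. ∎

A *random union* of disjoint sets includes each of them independently with probability $1/2$. The next lemma and its proof are due to Razborov [10].

**Lemma 3.** *Let $g\ge0$ be submodular on the subsets of $\Sigma$. Let $R$ be a random union of the atoms generated by $E_1,\dots,E_m\subseteq\Sigma$. Then*

$$2\,\mathbb Eg(R)\le g(\emptyset)+g(\Sigma)+\sum_{l=1}^m\big(g(E_l)+g(\Sigma\setminus E_l)\big).$$

**Proof:** For $m=0$ this is an equality. Let $R',R''$ be independent random unions for $E_1,\dots,E_{m-1}$. With $E=E_m$ and $\bar E=\Sigma\setminus E$, we may take

$$R=(R'\cap E)\cup(R''\cap\bar E)=(R'\cup\bar E)\cap(R''\cup E).$$

Submodularity and nonnegativity give

$$2g(R)\le g(R'\cap E)+g(R''\cup E)+g(R''\cap\bar E)+g(R'\cup\bar E).$$

Take expectations and replace $R''$ by $R'$ in each term. Submodularity then gives $2\mathbb Eg(R)\le2\mathbb Eg(R')+g(E)+g(\bar E)$, and induction applies. ∎

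The next lemma is a form of the Csiszár sum identity, as used in the Gel'fand–Pinsker converse [11]. Information quantities are computed for each fixed $R$ and then averaged.

**Lemma 4.** *Let $B_1,\dots,B_k$ partition $\Sigma\subseteq[N]$, and let $R$ be their random union. Write $B_{<a}$ and $B_{>a}$ for the unions of the earlier and later cells. For any $U'$, put $W_a=(U',X_{R\cap B_{<a}},S_{B_{>a}})$. Then*

$$\mathbb E\big[H(X_R|S_R)-I(U';X_R)\big]+I(U';S_\Sigma)=\tfrac12\sum_a\mathbb E\,\Lambda_{B_a}(W_a).$$

**Proof:** Telescope $I(U';X_{R\cap B_{\le a}},S_{B_{>a}})$ over $a=0,\dots,k$. Independence of the pairs gives

$$I(U';X_R)-I(U';S_\Sigma)=\sum_a\big(I(W_a;X_{R\cap B_a})-I(W_a;S_{B_a})\big).$$

By (4), a cell in $R$ contributes $H(X_{B_a}|W_a,S_{B_a})+I(W_a;S_{B_a}|X_{B_a})$ to the left side of the claim. A cell outside $R$ contributes $I(W_a;S_{B_a})$. The definition of $W_a$ does not involve the choice made for $B_a$, so averaging over that choice proves the claim. ∎

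**Proof of the lower bound:** Fix $r$ with $D_r\ne\emptyset$. By Lemma 1 we may assume $D_r=[N]$, so that $r\le\mu_i\le\theta-r$ for all $i$. Fix a mechanism $U$, perfectly private if $\theta=\infty$, and put $G=\bar J_\theta-J_\theta(U)$.

*Step 1: a submodular function.* Let $\epsilon_i=I(U;S_i|S_1,\dots,S_{i-1})$ and $\epsilon(A)=\sum_{i\in A}\epsilon_i$. Independence gives $I(U;S_A)\le\epsilon(A)$. Define

$$\varphi(A)=H(X_A|S_A)+\epsilon(A)-I(U;X_A).$$

This is $H(X_A|U)$ plus a modular function, so it is submodular. By (4),

$$\varphi(A)\ge I(U;S_A|X_A)\ge0 .\tag{10}$$

Furthermore,

$$G=\sum_j\lambda_j\varphi(A_j)+\sum_i(\theta-\mu_i)\epsilon_i\ \ge\ \sum_j\lambda_j\varphi(A_j)+r\,\epsilon([N]).\tag{11}$$

For $\kappa:[N]\to\mathbb Z_{\ge0}$, let $\hat\varphi(\kappa)=\sum_{t\ge1}\varphi(\{\kappa\ge t\})$. This is the Lovász extension of $\varphi$. It is convex and positively homogeneous [12], and hence subadditive.

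*Step 2: a partition sampled from the tasks.* Let $m=\lceil8\ln(8N)\rceil$. Draw independent $\nu_{lj}\sim\mathrm{Poisson}(\lambda_j/r)$ for $l\in[m]$ and $j\in[L]$. Set

$$\kappa_l=\sum_j\nu_{lj}1_{A_j},\quad\pi_l=\kappa_l\bmod2,\quad\kappa=\sum_l\kappa_l,\quad F=\sum_{l,j}\nu_{lj}\varphi(A_j).$$

Let $\mathcal P$ be the partition of $[N]$ by the value of $(\kappa,\pi_1,\dots,\pi_m)$. There is a realization with the following three properties.

- *Every cell has diameter at most $r$.* If $d(i,i')>r$, each parity agrees at $i$ and $i'$ with probability $(1+e^{-2d(i,i')/r})/2<0.57$. So this property fails with probability at most $N^2\,0.57^m\le1/8$.
- *$\kappa(i)\ge m\mu_i/(2r)>0$ for all $i$.* The variable $\kappa(i)$ is Poisson with mean $m\mu_i/r\ge m$. So this fails with probability at most $Ne^{-m/8}\le1/8$.
- *$F\le2mG/r$.* By (11) and Markov's inequality, this fails with probability at most $1/2$.

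Fix such a realization.

*Step 3: random unions have small loss.* Lemma 3 requires complements, on which we have no information. We obtain them inside the level sets of $\kappa$, adapting Berkowitz's pseudo-complements for slice functions [13].

For $t\ge1$, let $\Sigma_t=\{\kappa=t\}$ and $T_t=\{\kappa>t\}$. Let $R_t$ be a random union of the cells in $\Sigma_t$. Apply Lemma 3 to $g(E)=\varphi(T_t\cup E)$ and $E_l=\Sigma_t\cap\{\pi_l=1\}$. Observe that

$$T_t\cup E_l=\{\kappa+\pi_l\ge t+1\},\qquad T_t\cup(\Sigma_t\setminus E_l)=\{\kappa-\pi_l\ge t\}.$$

Summing over $t$ gives

$$2\sum_t\mathbb E\varphi(T_t\cup R_t)\le2\hat\varphi(\kappa)+\sum_l\big(\hat\varphi(\kappa+\pi_l)+\hat\varphi(\kappa-\pi_l)\big).$$

The upper level sets of $\kappa_l+\pi_l$ are the sets $\{\kappa_l\ge t\}$ with $t$ odd, each taken twice. Those of $\kappa_l-\pi_l$ are the sets with $t$ even, each taken twice. Thus $\hat\varphi(\kappa_l+\pi_l)+\hat\varphi(\kappa_l-\pi_l)=2\hat\varphi(\kappa_l)$. By subadditivity, $\hat\varphi(\kappa)\le F$ and

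$$\hat\varphi(\kappa+\pi_l)+\hat\varphi(\kappa-\pi_l)\le2\hat\varphi(\kappa-\kappa_l)+2\hat\varphi(\kappa_l)\le2F .$$

We conclude that

$$\sum_t\mathbb E\varphi(T_t\cup R_t)\le(m+1)F.\tag{12}$$

*Step 4: passing to single cells.* Order the cells of $\Sigma_t$ and apply Lemma 4 with $U'=(U,X_{T_t})$. Write $W_B$ for the variable attached to the cell $B$. We have

$$I(U';S_{\Sigma_t})-I(U';X_{R_t})=I(U;X_{T_t},S_{\Sigma_t})-I(U;X_{T_t\cup R_t}),$$

$$I(U;X_{T_t},S_{\Sigma_t})\le\epsilon(T_t\cup\Sigma_t)+H(X_{T_t}|S_{T_t}).$$

So the left side in Lemma 4 is at most $\mathbb E\varphi(T_t\cup R_t)+\epsilon(\Sigma_t)$. By (11) and (12),

$$\tfrac12\sum_{B\in\mathcal P}\mathbb E\Lambda_B(W_B)\le(m+1)F+\epsilon([N])\le5m^2G/r.\tag{13}$$

*Step 5: the hypothesis of Lemma 2.* For the cell $B=B_a$ of $\Sigma_t$, let

$$\alpha_B=I(U;S_B|X_{\{\kappa\ge t\}},S_{B_{>a}}).$$

By independence, $I(W_B;S_B|X_B)\le\alpha_B$ for every $R_t$. The $\alpha_B$ within $\Sigma_t$ sum to $I(U;S_{\Sigma_t}|X_{\{\kappa\ge t\}})$. For $s\ge1$, (10), the chain rule and independence give

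$$\varphi(\{\kappa\ge s\})\ge\sum_{t\ge s}I(U;S_{\Sigma_t}|X_{\{\kappa\ge s\}},S_{T_t})\ge\sum_{t\ge s}I(U;S_{\Sigma_t}|X_{\{\kappa\ge t\}}).$$

Summing over $s$ yields $\sum_B\kappa(B)\alpha_B\le F$, where $\kappa(B)$ is the value of $\kappa$ on $B$. Since $\mu_B\le2r\kappa(B)/m$,

$$\sum_{B:\,\alpha_B>1/8}\mu_B\le16rF/m\le32G .$$

Lemma 2 applies to all remaining cells, and (13) gives

$$\sum_{B:\,\alpha_B\le1/8}r\sigma_B\le Cm^2G/\psi .$$

Adding these bounds gives $\Gamma_\theta(r)\le Cm^2G/\psi$. Taking the infimum over $U$ and the supremum over $r$ completes the proof. ∎

## Appendix B

This appendix proves the upper bound in (9). The SFRL [5, Theorem 1] states that for finite $(S,\tilde U)$ there is a finite $U$, independent of $S$, such that $\tilde U$ is a function of $(S,U)$ and

$$H(\tilde U|U)\le I(\tilde U;S)+\log(I(\tilde U;S)+1)+4 .$$

Generate $U$ from $(S,\tilde U)$. Then $I(U;S)=0$ and, for all $A$ simultaneously,

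$$I(U;X_A)\ge I(\tilde U;X_A)-I(\tilde U;S)-\log(I(\tilde U;S)+1)-4 .\tag{14}$$

Consider a rooted tree with at most $3N^2$ nodes, root $o$ and leaf set $R\subseteq[N]$. For a node $v$, let $v^+$ be its parent, $R_v$ the set of leaves of its subtree, and $\sigma_v=\sigma_{R_v}$. For a $\{0,1\}$-labelling $\chi$ of the nodes, put

$$\mathrm{cut}(\chi)=\sum_{v\ne o}\sigma_v\,|\chi(v)-\chi(v^+)| .$$

**Lemma 5.** *Let $\ell\ge\log(2N)$. There are mechanisms $U^0,U^1$ for $(S_R,X_R)$ with $I(U^0;S_R)=0$ and $\epsilon_R:=I(U^1;S_R)\le C\ell\sigma_o$ that have the following property. For every labelling $\chi$, the set $A$ of leaves labelled $1$ satisfies*

$$I(U^0;X_A)\ge H(X_A|S_A)-C\ell\,\big(\mathrm{cut}(\chi)+\chi(o)\big),\tag{15}$$

$$I(U^1;X_A)\ge H(X_A|S_A)-C\ell\,\mathrm{cut}(\chi)+\chi(o)\,(\epsilon_R-2^{-\ell}).\tag{16}$$

The construction is a recursive form of random binning [14]. At the root it discloses a quantized log-likelihood, a device also used in [7].

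**Proof:** *Step 1: flattening.* Let $g_i(x)=\mathbb E[\jmath_i|X_i=x]$. Using fresh randomness, draw $Z_i$ uniformly from a set of size $\lceil N2^{b-g_i(X_i)}\rceil$, and put $Y_i=(X_i,Z_i)$. We have

$$I(U;X_A)\ge I(U;Y_A)-H(Z_A|X_A),\qquad H(Y_A|S_A)=H(X_A|S_A)+H(Z_A|X_A).$$

So it suffices to prove (15) and (16) with $Y$ in place of $X$. Note that

$$-\log P(Y_i|S_i)=\jmath_i-g_i(X_i)+b+\log N+\delta_i,\qquad0\le\delta_i\le2/N .$$

Let $\tau_v=-\log P(Y_{R_v}|S_{R_v})$, which lies in $[0,5bN^2]$. Let $\bar\tau_v=\mathbb E\tau_v$ and $\bar\tau_A=H(Y_A|S_A)$.

Put $\eta=2^{-C_0\ell}$ with $C_0=5+\log(100b)$, so that $100bN^4\eta\le2^{-\ell}$. The variables $\jmath_i-g_i(X_i)$ are independent, centred and bounded by $b$, with variances $V_i$. By Bernstein's inequality there is $C_1=C_1(b)$ such that

$$\Pr\big(|\tau_v-\bar\tau_v|>C_1\ell\sigma_v\big)\le\eta .$$

Call $(s,y)$ *typical* if this deviation occurs at no node. The atypical pairs have probability at most $3N^2\eta$.

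*Step 2: hashing.* Below, $v'$ ranges over the children of $v$. Let $w_v=(C_0+C_1)\ell\sigma_v$ and define, starting from the leaves,

$$K_v=\max\Big\{\lfloor\bar\tau_v-w_v\rfloor,\ \sum_{v'}K_{v'}\Big\},\quad u_v=K_v-\sum_{v'}K_{v'},\quad m_v=\lceil2w_v\rceil+1 .$$

By induction, $\Delta_v:=\bar\tau_v-K_v$ lies in $[0,m_v]$. For typical pairs,

$$2^{-K_v-m_v}\le\eta2^{-\tau_v},\qquad\text{and}\qquad 2^{-\tau_v}\le\eta2^{-K_v}\ \text{ if }u_v>0 .\tag{17}$$

A further induction gives $K_v\le\tau_v$ for typical pairs.

Give each node an independent uniformly random function, and let $\Phi$ be the collection of these functions. The input at leaf $i$ is $Y_i$. The input at any other node is the tuple $(M_{v'})_{v'}$. The output is a pair $(O_v,M_v)$ of strings with $u_v$ and $m_v$ bits. The string $O=(O_v)_v$ has $K_o$ bits. Define

$$k^*=\min\{m_o,(\lceil\tau_o\rceil-K_o)^+\},$$

$$O^1=(O,M_o),\qquad O^0=(O,\ k^*,\ \text{the first }k^*\text{ bits of }M_o).$$

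For typical pairs, $K_o+k^*=\lceil\tau_o\rceil$. We take $U^1=(\Phi,O^1)$, and we obtain $U^0$ by applying (14) to $\tilde U=(\Phi,O^0)$.

*Step 3: leakage.* Fix a typical $(s,y)$ and draw $Y'\sim P_{Y_R|S_R=s}$ independently of $\Phi$. Let $p_v(k)$ be the probability, over $\Phi$ and $Y'$, that $y$ and $Y'$ produce the same $O$-strings throughout the subtree of $v$ and the same first $k$ bits of $M_v$. The two inputs at $v$ either coincide or give independent uniform outputs. Therefore

$$p_v(k)\le\prod_{v'}p_{v'}(m_{v'})+2^{-u_v-k}\prod_{v'}p_{v'}(0).$$

At a leaf, the two products are replaced by $2^{-\tau_v}$ and $1$. Let $n_v$ be the number of nodes in the subtree of $v$. We claim that

$$\begin{aligned}p_v(k)&\le(1+\eta)^{n_v-1}\big(2^{-\tau_v}+2^{-K_v-k}\big),\\ p_v(m_v)&\le(1+\eta)^{n_v}2^{-\tau_v},\qquad p_v(0)\le(1+\eta)^{n_v}2^{-K_v}.\end{aligned}\tag{18}$$

The first line follows from the recursion and the second line for the children. The second line follows from the first and (17), except for $p_v(0)$ when $u_v=0$. In that case $p_v(0)=\prod_{v'}p_{v'}(0)$, which suffices.

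Let $\Omega$ be any of $O,O^1,O^0$. Jensen's inequality over $\Phi$ gives

$$H(\Omega|S_R,\Phi)\ge\mathbb E\big[-\log\Pr(\Omega(Y')=\Omega(Y_R)\,|\,S_R,Y_R)\big].$$

The integrand is nonnegative, so we may discard the atypical pairs. By (18) and the choice of $\eta$,

$$\begin{aligned}H(O|S_R,\Phi)&\ge K_o-2^{-\ell},\\ H(O^1|S_R,\Phi)&\ge\bar\tau_o-2^{-\ell},\\ H(O^0|S_R,\Phi)&\ge\bar\tau_o-2 .\end{aligned}\tag{19}$$

Counting bits gives $H(O^1|\Phi)\le K_o+m_o$ and

$$H(O^0|\Phi)\le H(k^*)+\mathbb E[K_o+k^*]\le\log(m_o+1)+\bar\tau_o+2 .$$

Hence $\epsilon_R\le m_o+1\le C\ell\sigma_o$ and $I(\tilde U;S_R)\le\log(m_o+1)+4\le C\ell$.

*Step 4: utility.* Fix $\chi$. Given $(\Phi,Y_A)$, the outputs of all nodes labelled $1$ are determined by the messages $M_v$ with $\chi(v)=0$ and $\chi(v^+)=1$. These have at most $C\ell\,\mathrm{cut}(\chi)$ bits in total.

Since $u_v=\bar\tau_v1\{v\text{ is a leaf}\}-\Delta_v+\sum_{v'}\Delta_{v'}$, the remaining $O$-strings have total length

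$$\sum_{\chi(v)=0}u_v=\bar\tau_o-\bar\tau_A-(1-\chi(o))\Delta_o+\sum_{v\ne o}\Delta_v\big(\chi(v)-\chi(v^+)\big).$$

The last sum is at most $C\ell\,\mathrm{cut}(\chi)$.

If $\chi(o)=0$, we obtain $H(O|Y_A,\Phi)\le K_o-\bar\tau_A+C\ell\,\mathrm{cut}(\chi)$. Then (19) gives

$$I(\Phi,O;Y_A)\ge\bar\tau_A-C\ell\,\mathrm{cut}(\chi)-1 .$$

Both $U^1$ and $\tilde U$ contain $(\Phi,O)$.

If $\chi(o)=1$, we obtain $H(O^1|Y_A,\Phi)\le\bar\tau_o-\bar\tau_A+C\ell\,\mathrm{cut}(\chi)$. By (19), $H(O^1|\Phi)\ge\epsilon_R+\bar\tau_o-2^{-\ell}$, which proves (16) in this case. As $O^0$ is a function of $(O^1,k^*)$, (19) also gives

$$I(\tilde U;Y_A)\ge\bar\tau_A-C\ell\,(\mathrm{cut}(\chi)+1).$$

Passing from $\tilde U$ to $U^0$ costs at most $C\ell$. If $A\ne\emptyset$, then $\mathrm{cut}(\chi)+\chi(o)\ge1$, so the additive terms are absorbed. If $A=\emptyset$, the remaining claims are trivial. ∎

**Proof of the upper bound:** Utilities and leakages add over independent mechanisms acting on disjoint sets of components. Every component outside $D$ can be served with zero loss:

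- If $\mu_i\ge\theta$, disclose $X_i$.
- Otherwise, if $\mu_i=0$, disclose nothing.
- Otherwise $\psi_i=0$, and we disclose a minimizer of $\Lambda_{\{i\}}$.

This settles the case $D=\emptyset$. In general, we build a forest with leaf set $D$ and choose a representative $z_v\in R_v$ for each node. For task $j$, use the labelling $\chi_j(v)=1_{A_j}(z_v)$. In each tree,

$$\sum_j\lambda_j\mathrm{cut}(\chi_j)=\sum_{v\ne o}\sigma_vd(z_v,z_{v^+}),\qquad\sum_j\lambda_j\chi_j(o)=\mu_{z_o}.$$

Use the better of $U^0$ and $U^1$ on each tree. Lemma 5 gives

$$G_\theta\le C\ell\sum_v\mathrm{cost}(v)+N\bar\mu2^{-\ell},\tag{20}$$

where

$$\mathrm{cost}(v)=\begin{cases}\min\{\mu_{z_v},(\theta-\mu_{z_v})\sigma_v\},&v\text{ a root},\\ \sigma_v\,d(z_v,z_{v^+}),&\text{otherwise}.\end{cases}$$

The last term of (20) equals $\bar\rho/2$, and $\bar\rho\le\Gamma_\theta(\bar\rho)\le\Gamma_\theta$.

The forest is built by chaining over geometric scales. Let $k_0=\lceil\log_4N\rceil$ and $r_k=4^{k-k_0}\bar\rho$. Let $\mathcal P_k$ attain $\Gamma_\theta(r_k)$. The nodes of level $0$ are the elements of $D$. We maintain that $R_v$ has diameter at most $r_k/2$ for each node $v$ of level $k$.

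Such a node becomes a root if $\mu_{z_v}\le r_k\sigma_v$ or $R_v\not\subseteq D_{r_k}$. Otherwise, draw $i\in R_v$ with probability $V_i/V_{R_v}$ (uniformly if $V_{R_v}=0$), and assign $v$ to the cell of $\mathcal P_k$ that contains $i$. The nodes assigned to a cell $B$ receive a common parent $v_B$ of level $k+1$. Its representative is one of the drawn points, and so lies in $B$. Its leaf set has diameter at most $2r_k=r_{k+1}/2$, as required.

Since $D_{r_{k_0+1}}=\emptyset$, the construction stops by level $k_0+1$. It has at most $N(k_0+2)\le3N^2$ nodes.

Every node of level $k$ satisfies

$$\mathrm{cost}(v)\le2\min\{\mu_{z_v},r_k\sigma_v\}.\tag{21}$$

If $\mu_{z_v}\le r_k\sigma_v$, then $v$ is a root and (21) is immediate. Any other root has a leaf with $\rho_i<r_k$, so $\mathrm{cost}(v)\le\rho_{z_v}\sigma_v\le2r_k\sigma_v$. A non-root has $d(z_v,z_{v^+})\le2r_k$.

By (21), level $0$ costs at most $CNr_0\le C\bar\rho$. Now condition on the nodes of level $k$. For $B\in\mathcal P_k$, the expected sum of $V_{R_v}$ over the nodes assigned to $B$ is at most $\sum_vV_{R_v\cap B}\le V_B$. The function $x\mapsto\min\{\mu_B,4r_k\sqrt{1+x}\}$ is concave and nondecreasing. By (21) and Jensen's inequality, the expected cost of level $k+1$ is at most $8\Gamma_\theta(r_k)$.

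Hence some forest has total cost at most $C\log(2N)\Gamma_\theta$, and (20) completes the proof. ∎

## Appendix C

We prove Theorem 2. Index the components by $\mathbb F_2^n$, with $n=2k+1$. The first family consists of all subsets, each of weight $2^{-N}$. The second consists of the sets $\{a=1\}$ for the $2N$ affine functions $a:\mathbb F_2^n\to\mathbb F_2$, each of weight $1/(2N)$. In both families, $\mu_i=1/2$ and $d(i,i')=1/2$ for $i\neq i'$.

The source is non-singular, so $\psi_1>0$ by Remark 2. For the first family, Lemma 4 with singleton cells gives $G_\infty\ge N\psi_1/2$.

For the second family, let $\mathbf G$ be a generator matrix of the Reed–Muller code of polynomials of degree at most $k$. Its rank is $N/2$. Put $\tilde U=\mathbf GX$.

We bound the leakage by the argument of Kudekar et al. [15]. Select each column independently with probability $p$, and let $\phi(p)$ be the expected rank of the selected columns. Then $I(\tilde U;S)=\phi(1)-\phi(1/2)$. By translation invariance, $\phi'(p)=N(1-q(p))$, where $q(p)$ is the probability that column $0$ lies in the span of the other selected columns.

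This event is monotone and invariant under $GL_n(\mathbb F_2)$, which is transitive on the other $N-1$ columns. For such an event and $0<\delta<1/2$, the Friedgut–Kalai theorem [16] states that $q(p)>\delta$ implies $q(p')>1-\delta$ whenever

$$1\ge p'\ge p+C\,\frac{\log(1/(2\delta))}{\log(N-1)} .$$

Choose $p_0$ with $q(p_0)=1/2$. It follows that $|q(p)-1\{p>p_0\}|\le N^{-c|p-p_0|}$, and the right side has integral $O(1/\log N)$. Since $\int_0^1(1-q)=1/2$, we get $p_0=1/2+O(1/\log N)$. Therefore

$$I(\tilde U;S)=N\int_{1/2}^1(1-q(p))\,dp=O(N/\log N).$$

Now let $A=\{a=1\}$ be a hyperplane. The codewords $ag$ with $\deg g\le k-1$ are supported in $A$. They form a space of dimension

$$\sum_{t<k}\binom{2k}{t}=\frac N4-\frac12\binom{2k}{k}=H(X_A|S_A)-O\big(N/\sqrt{\log N}\big).$$

This is the nesting property of Reed–Muller codes that is exploited in [17]. The inner products of $X$ with a basis of this space are independent uniform bits. They are functions of $\tilde U$ and also of $X_A$, so $I(\tilde U;X_A)$ is at least this dimension. The tasks $\emptyset$ and $\mathbb F_2^n$ have no loss under $\tilde U$.

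Applying (14) gives a perfectly private mechanism with loss $O(N/\sqrt{\log N})$. ∎
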